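# Program-Aware Bayesian Inference: Beating the Monte Carlo Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo methods spend of order $\varepsilon^{-2}$ operations to estimate an expectation to accuracy $\varepsilon$. Target-aware adaptive importance sampling can reduce this to $\varepsilon^{-1}$, provided that its proposals converge to the zero-variance ones. We show that nearly the same saving is possible with fixed, imperfect proposals, at a cost polynomial in the dimension, if the estimator reads the program that computes the integrand. For programs with Gaussian inputs and geometrically decaying Hermite expansions, our estimator has a cost exponent below two, which tends to one as the decay becomes faster. Function values alone permit no such improvement. Under the strong exponential time hypothesis, subgeometric decay permits none either. Combining the estimator with annealed importance sampling, we compute marginal likelihoods and analytic posterior expectations for logistic and Poisson regression with $n$ observations in time $\mathrm{poly}(n)\,\varepsilon^{-1-\eta}$, for any $\eta>0$. This holds whenever the linear predictors have posterior standard deviation at most a small constant times $1/\log(n/\varepsilon)$.

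**Keywords:** Bayesian inference, Monte Carlo methods, annealed importance sampling, automatic differentiation, arithmetic circuits

## 1. Introduction

Most Bayesian computations end in a number, such as a posterior mean, a predictive probability or a marginal likelihood. In high dimension this number is usually obtained by averaging random draws, so that each further digit multiplies the cost by one hundred.

Rainforth et al. (2020) asked how much of this cost can be avoided when the target is known in advance. Their target-aware Bayesian inference (TABI) framework splits a posterior expectation into integrals that each admit a zero-variance importance sampler. If adaptive proposals approach these samplers quickly enough, the mean squared error after $N$ draws falls from $\mathcal O(1/N)$ to as little as $\mathcal O(1/N^2)$. They observed nearly this rate on a Gaussian model whose targets lay in the proposal family. On an example where the targets did not, the ordinary rate returned.

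This leaves a basic question. Is the fast rate available, at a cost polynomial in the dimension, when no proposal fits the problem exactly?

We show that it is for a broad class of problems. When the model and target are known in advance, we have their source code as well as their values. Our estimator differentiates this code to build a polynomial control variate of degree proportional to $\log(1/\varepsilon)$. The polynomial has far too many terms to integrate one by one. However, its mean can be estimated from product grids of random points, and a grid of $N$ points can be summed *exactly* in about $\sqrt N$ operations.

This gives three results. First, the Monte Carlo exponent can be beaten for every program whose Hermite expansion decays geometrically, and fast decay gives cost $\varepsilon^{-1-\eta}$ (Theorem 5). No assumption is made on the program's architecture or on the relative importance of its inputs. Second, geometric decay is the exact threshold for such a guarantee, under a standard complexity hypothesis (Theorem 6). Third, the cost $\varepsilon^{-1-\eta}$ is attained for high-dimensional generalized linear models (Theorem 7). In the usual scaling, $n\gtrsim d\log^2(n/\varepsilon)$ observations suffice in dimension $d$.

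Section 2 fixes the setting. Section 3 develops the estimator, establishes its limits and discusses related work. Section 4 applies it to annealed importance sampling. The more technical proofs are in Appendix A.

## 2. Background

### 2.1. Problem Setting

Let $p(x)=\gamma(x)/Z$ be a posterior on $\mathbb R^d$, with $Z$ unknown. We want $Z$ and $\mu=\mathbb E_p[f(x)]$ for a given target $f$.

Many importance samplers generate their draws from noise $u\sim\mathcal N(0,I_D)$. Examples include Gaussian proposals, normalizing flows and annealing with Langevin moves. Their weight, with or without the factor $f$, is a function $F(u)$. Each component of a TABI estimator then asks for a Gaussian mean $\mathbb EF=\mathbb E[F(u)]$. We write $\|F\|=(\mathbb EF^2)^{1/2}$, and $\Phi$ for the standard normal distribution function.

### 2.2. Programs and Their Cost

A *program* is a straight-line computation built from inputs, constants, binary sums and products, and unary primitives from a fixed library, such as $\exp$, $\log$, $1/t$ and $\Phi$. Each primitive must be analytic near every argument it can receive. Its first $k$ Taylor coefficients there must be computable in $\mathrm{poly}(k)$ operations. The *size* $s\ge2$ counts inputs and gates, so $s\ge D$. A *circuit* is a program without unary primitives.

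We charge unit cost for real arithmetic, comparisons, primitive evaluations, table lookups and standard normal draws.

### 2.3. Hermite Norms

Let $F_{[j]}$ be the degree-$j$ part of the Hermite expansion of $F$. For $\lambda\ge1$, set
$$\|F\|_{(\lambda)}^2=\sum_{j\ge0}\lambda^j\|F_{[j]}\|^2 .$$
These rotation-invariant norms are the isotropic case of the analytic Hermite spaces of Irrgeher et al. (2015).

For independent $u,v\sim\mathcal N(0,I_D)$ and complex $\theta=\alpha+i\beta$, define
$$z(\theta)=v\cos\theta+u\sin\theta=v_\alpha\cosh\beta+i\,u_\alpha\sinh\beta, \tag{1}$$
where $v_\alpha=v\cos\alpha+u\sin\alpha$ and $u_\alpha=u\cos\alpha-v\sin\alpha$. These two vectors are again independent standard normals, so the law of $z(\theta)$ depends only on $\beta$. For real $a,b$,
$$\mathbb E\exp\left(a\cdot z+b\cdot\bar z-|a|^2/2-|b|^2/2\right)=\exp(a\cdot b\cosh2\beta).$$
Comparing coefficients gives
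$$\mathbb E\left[F_{[j]}(z(\theta))\,\overline{F_{[l]}(z(\theta))}\right]=\mathbb 1_{j=l}\,(\cosh2\beta)^j\|F_{[j]}\|^2. \tag{2}$$

## 3. Program-Aware Estimation

### 3.1. Why Function Values Are Not Enough

We first show that a bound on the Hermite norm does not, by itself, help a method that only evaluates $F$. The proof is a standard average-case argument.

**Proposition 1** *Fix $\lambda\ge1$ and an integer $r\ge1$. There is $c>0$ such that, for every $N$, the following holds in some dimension $D=\mathcal O(N^{1/r})$. Every adaptive randomized algorithm using $N$ function values has error at least $cN^{-1/2}$, with probability at least $1/2$, on some polynomial with $\|F\|_{(\lambda)}\le1$.*

**Proof** Take the least $D$ with $\binom Dr\ge2N$. Let $F(u)=\langle g,u^{\otimes2r}\rangle$ for a standard Gaussian tensor $g$, and fix the algorithm's random seed. Given the values at the chosen points $x_i$, the integral of $F$ is Gaussian. Its variance is the squared distance from $\mathbb E[u^{\otimes2r}]$ to the span of the $x_i^{\otimes2r}$.

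View these tensors as $D^r\times D^r$ matrices. Every member of the span has rank at most $N$, whereas $\mathbb E[u^{\otimes2r}]$ restricts to the identity on strictly increasing $r$-tuples. The variance is therefore at least $\binom Dr-N\ge N$. The error exceeds $\sqrt N/2$ with probability at least $0.6$.

The average of $\|F\|_{(\lambda)}^2$ over $g$ is at most $\lambda^{2r}\mathbb E|u|^{4r}=\mathcal O(N^2)$. Hence $\|F\|_{(\lambda)}\le CN$ with probability $0.99$, and dividing $F$ by $CN$ proves the claim. ■

Taking $r$ large rules out any bound of the form $D^C\varepsilon^{-2+\delta}$ on the number of evaluations. To do better, we must use the fact that $F$ has a short program.

### 3.2. Estimating the Mean of a Polynomial

The source of all our speedups is the following result.

**Theorem 2** *For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Given $\varepsilon\in(0,1)$ and a circuit of size $s$ for a polynomial $P$ of degree at most $k$, one can compute an unbiased estimate of $\mathbb EP$ with variance at most $\varepsilon^2\|P\|^2$ at cost*
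$$(2^ks)^C\,\varepsilon^{-1-\eta}.$$

We start with the fast summation step. For a homogeneous polynomial $R$ of degree $2r$, let $\bar R(y_1,\dots,y_{2r})$ be the coefficient of $t_1\cdots t_{2r}$ in $R(\sum_at_ay_a)$. This is a multilinear form, and we call its arguments *slots*.

**Lemma 3** *Let $R$ have a circuit of size $s$. For each $j\le r$, take vectors $z_{j,1},\dots,z_{j,n_j}$ with $n_j\le2D$, and put $N=\prod_jn_j$. For each $\eta\in(0,1)$, the sum*
$$\sum_{i_1,\dots,i_r}\bar R(z_{1,i_1},z_{1,i_1},\dots,z_{r,i_r},z_{r,i_r}) \tag{3}$$
*can be computed exactly at cost $(2^rs)^{C}N^{1/2+\eta}$, where $C$ depends only on $\eta$.*

**Proof** Put $\Lambda=\log N$ and $t=\eta\Lambda/5+\log(2D)$. Give each of the two slots of $z_{j,i_j}$ the weight $\log n_j$. The total weight is $2\Lambda$, and no slot weighs more than $t$.

*Step 1: a typed circuit.* For every gate and every set $S$ of slots, track the coefficient of $\prod_{a\in S}t_a$, and discard zero gates. This gives a circuit for $\bar R$ of size $\sigma=\mathcal O(9^rs)$ in which every gate has a *type* $S$. Leaves have at most one slot. Sums join gates of equal type, and products join gates of disjoint types.

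*Step 2: factorization.* Suppose the output of a typed circuit has weight above $2t$. Descend from it, always moving to the heavier child. The weight at most halves at each step, so we meet a gate $g$ with weight in $(t,2t]$.

Every gate depending on $g$ has a type containing that of $g$. Thus at most one child of any product depends on $g$, and
$$\text{output}=g\cdot\frac{\partial\,\text{output}}{\partial g}+\text{output}\big|_{g=0}.$$
Replacing each gate that depends on $g$ by its derivative gives a typed circuit for the derivative, of no larger size, on the remaining slots. The last term is zero or has a strictly smaller typed circuit, and we repeat the operation on it. The output thereby becomes a sum of at most $\sigma$ products. In each, one factor has weight at most $2t$, and the other is lighter than the output by more than $t$.

Now recurse on the second factors. After at most $2\Lambda/t\le10/\eta$ rounds, $\bar R$ is a sum of at most $\sigma^{10/\eta}$ products. Each has at most $10/\eta+1$ factors, whose types partition the slots. Each factor has weight at most $\Delta=2t$ and costs at most $\sigma$ to evaluate.

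*Step 3: ordering the factors.* Fix one product. Form a multigraph with the factors as vertices. For each $j$, join the factors holding its two slots by an edge of weight $\log n_j$, allowing loops. For a vertex set $X$, let $\mathrm{vol}(X)$ be its total slot weight and $\mathrm{cut}(X)$ the weight of the edges leaving it.

If $\mathrm{cut}(X)>\mathrm{vol}(X)/2$, then removing some vertex from $X$ lowers the cut. Indeed, the changes caused by the individual removals sum to at most $\mathrm{vol}(X)-2\,\mathrm{cut}(X)$.

Among the sets with $|\mathrm{vol}(X)-\Lambda|\le\Delta$, choose one with least cut. Such sets exist, and by complementing we may assume $\mathrm{vol}(X)\ge\Lambda$. Removing one vertex keeps $X$ in this family, so $\mathrm{cut}(X)\le\mathrm{vol}(X)/2\le(\Lambda+\Delta)/2$.

Empty $X$ one vertex at a time. When the cut exceeds $(\Lambda+\Delta)/2$, choose a vertex that lowers it. Otherwise choose any vertex, which raises it by at most $\Delta$. Do the same for the complement of $X$. Reversing the first order and appending the second gives an ordering in which every prefix has cut at most $(\Lambda+3\Delta)/2$.

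*Step 4: elimination.* Multiply in the factors in this order, summing out $i_j$ once both of its slots have appeared. Each step involves only the indices on the current cut and those of the new factor. Its table has at most $e^{(\Lambda+5\Delta)/2}=(2D)^5N^{1/2+\eta}$ entries. Summing over all products gives the stated cost. ■

It remains to express $\mathbb EP$ through sums of the form (3). A single product grid will not do, since its error is governed by its shortest list. We use a signed combination of grids instead.

**Proof of Theorem 2** Choose $r\ge1$ with $k\le2r\le k+2$.

*Step 1: homogenization.* Let $P^{(j)}$ be the homogeneous part of $P$ of degree $j$. Tracking these parts gate by gate gives a circuit for all of them of size $\mathcal O(r^2s)$. Put $\nu_j=\mathbb E|u|^{2j}=\prod_{0\le i<j}(D+2i)$ and
$$R(u)=\sum_{j=0}^r\frac{\nu_j}{\nu_r}|u|^{2r-2j}P^{(2j)}(u)=\frac{|u|^{2r}}{\nu_r}\,\mathbb E\left[\frac{P(u)+P(-u)}2\,\middle|\,\frac u{|u|}\right].$$
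This polynomial is homogeneous of degree $2r$. Since $|u|$ and $u/|u|$ are independent, $\mathbb ER=\mathbb EP$ and
$$\|R\|^2\le\frac{\nu_{2r}}{\nu_r^2}\|P\|^2\le\binom{3r}r\|P\|^2\le8^r\|P\|^2.$$

*Step 2: polarization.* For independent standard normal vectors $z_j$, let $G(z_1,\dots,z_r)$ be $1/r!$ times the coefficient of $t_1^2\cdots t_r^2$ in $R(\sum_jt_jz_j)$. Then
$$G=\bar R(z_1,z_1,\dots,z_r,z_r)/(2^rr!),$$
so $G$ is a quadratic form in each argument. Since $\mathbb ER(\sum_jt_jz_j)=|t|^{2r}\mathbb ER$, we have $\mathbb EG=\mathbb EP$.

The coefficient can be extracted by applying $\varphi\mapsto(\varphi(1)+\varphi(-1))/2-\varphi(0)$ in each $t_j$. This keeps only positive even exponents, and homogeneity forces all of them to equal two. Hence
$$\|G\|\le\frac{2^rr^r}{r!}\|R\|\le16^r\|P\|.$$

*Step 3: a sparse combination of grids.* Put $\ell_*=\lceil\log_2D\rceil+1$. For a quadratic form $g$ and $0\le\ell<\ell_*$, let $Q_\ell g$ be the average of $g$ over $2^\ell$ fresh normal vectors. Let $Q_{\ell_*}g=\sum_{i\le D}g(e_i)$, which equals $\mathbb Eg$. Each $Q_\ell$ has at most $\min(2^\ell,2D)$ nodes. With $Q_{-1}=0$ and $\Delta_\ell=Q_\ell-Q_{\ell-1}$,
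$$\mathbb E(\Delta_\ell g)^2\le3\cdot2^{-\ell}\|g\|^2,\qquad \mathbb E\Delta_\ell g=0\quad(\ell\ge1).$$

For $\boldsymbol\ell\in\{0,\dots,\ell_*\}^r$, let $\Delta_{\boldsymbol\ell}$ apply $\Delta_{\ell_j}$ to argument $j$, with independent samples for different arguments. Write $|\boldsymbol\ell|=\sum_j\ell_j$. Applying the last bound conditionally, one argument at a time, gives
$$\mathbb E(\Delta_{\boldsymbol\ell}G)^2\le3^r2^{-|\boldsymbol\ell|}\|G\|^2.$$
The sum of all the $\Delta_{\boldsymbol\ell}G$ telescopes to $\mathbb EG$. Our estimator is the unbiased truncation
$$\hat I(P)=\sum_{|\boldsymbol\ell|\le L}\Delta_{\boldsymbol\ell}G .$$

Put $\eta'=\eta/8$ and $A=(1-2^{-\eta'})^{-1}$, so that $\sum_{\boldsymbol\ell}2^{-\eta'|\boldsymbol\ell|}\le A^r$. By Minkowski's inequality, the root mean squared error is at most
$$3^{r/2}\|G\|\sum_{|\boldsymbol\ell|>L}2^{-|\boldsymbol\ell|/2}\le(28A)^r\,2^{-(1/2-\eta')L}\|P\|.$$
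Take the least $L$ that makes the factor in front of $\|P\|$ at most $\varepsilon$.

There are at most $A^r2^{\eta'L}$ retained indices. Each expands into at most $2^r$ sums (3) with $N\le2^L$. By Lemma 3 the total cost is $(2^rs)^{C}2^{(1/2+2\eta')L}$. The theorem follows because $(1/2+2\eta')/(1/2-\eta')\le1+\eta$. ■

### 3.3. The General Estimator

For a general program we use a polynomial as a control variate. We obtain it by differentiating along the rotation (1), which starts at $z(0)=v$ and reaches $z(\pi/2)=u$.

Fix $B>0$. The map $\theta(\zeta)=(4B/\pi)\operatorname{artanh}\zeta$ sends the unit disc onto the strip $|\operatorname{Im}\theta|<B$. It sends
$$\rho=\tanh\left(\frac{\pi^2}{8B}\right)<1$$
to $\pi/2$. The estimator is as follows.

1. Draw one vector $v$ and keep it fixed.
2. Expand $F(z(\theta(\zeta)))=\sum_jh_j(u)\zeta^j$ at $\zeta=0$, and set $P=\sum_{j\le k}\rho^jh_j$.
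3. With fresh normal vectors $u_1,\dots,u_N$, return
$$\hat I(P)+\frac1N\sum_{i=1}^N\big(F(u_i)-P(u_i)\big). \tag{4}$$

By induction over the program, the coefficient of $\zeta^j$ at each gate is a polynomial in $u$ of degree at most $j$. In particular, each primitive is expanded at a number that depends only on $v$. Arithmetic on truncated power series therefore gives a circuit for $P$ of size $\mathcal O(s(k+1)^3)$, and $\deg P\le k$.

The next theorem allows analyticity to fail on a rare event, as we will need in Section 4.

**Theorem 4** *For each $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$, and for each $B>0$ there is $c_B>0$, such that the following holds. Let $F$ be a program of size $s$ and let $\varepsilon\in(0,1)$. Suppose there are a number $M$, a function $F_0$ with $\|F_0\|\le M$, and an event $\mathcal E$ for $(u,v)$ such that:*

1. *$\mathbb P(\mathcal E^c)\le c_B\varepsilon^4$;*
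2. *on $\mathcal E$, we have $F(u)=F_0(u)$, and $\theta\mapsto F(z(\theta))$ extends from the real line to a holomorphic function $g$ on $|\operatorname{Im}\theta|<B$;*
3. *$\mathbb E[|g(\theta)|^2\mathbb 1_{\mathcal E}]\le M^2$ throughout this strip.*

*Then (4), with parameters depending only on $\varepsilon,\eta,B$, is within $\varepsilon M$ of $\mathbb EF_0$ with probability at least $9/10$. Its cost is*
$$\mathcal O_{\eta,B}\Big(s^{C_\eta}\big(\varepsilon^{-1-\eta}+\varepsilon^{-2+c_\eta\log(1/\rho)}\big)\Big). \tag{5}$$

**Proof** Let $C_0\ge1$ be the constant of Theorem 2 for $\eta/2$. Set $c_\eta=\eta/(2C_0)$, $k=\lfloor c_\eta\log(1/\varepsilon)\rfloor$ and $N=\lceil C_B\rho^{2k}\varepsilon^{-2}\rceil$, for a large constant $C_B$. Run Theorem 2 with accuracy $\varepsilon/C_B$. The two terms of (4) then cost at most the two terms of (5), with slack that absorbs the powers of $k$.

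Cauchy's formula on circles of radius tending to one, together with Minkowski's inequality, gives $\mathbb E[h_j^2\mathbb 1_{\mathcal E}]\le M^2$. On $\mathcal E$ we have $F(u)=\sum_j\rho^jh_j$, so
$$\mathbb E\big[(F-P)^2\mathbb 1_{\mathcal E}\big]^{1/2}\le M\rho^{k}/(1-\rho).$$
By Markov's inequality, with probability at least $0.98$ the vector $v$ satisfies
$$\delta_v:=\mathbb P(\mathcal E^c\mid v)\le100c_B\varepsilon^4,\qquad \|(F-P)\mathbb 1_{\mathcal E}\|\le\frac{10M\rho^k}{1-\rho}.$$
Here and below, norms and expectations are over $u$. Fix such a $v$.

Gaussian hypercontractivity states that $(\mathbb EP^4)^{1/2}\le3^k\|P\|^2$. Since $3^k\le1/\varepsilon$, for small $c_B$ we get
$$\|P\mathbb 1_{\mathcal E^c}\|^2\le3^k\delta_v^{1/2}\|P\|^2\le\|P\|^2/2.$$
Hence $\|P\|\le\sqrt2\|P\mathbb 1_{\mathcal E}\|=\mathcal O_B(M)$. Now write
$$\mathbb EF_0=\mathbb EP+\mathbb E[(F-P)\mathbb 1_{\mathcal E}]+\mathbb E[(F_0-P)\mathbb 1_{\mathcal E^c}].$$
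The last term is $\mathcal O_B(M\delta_v^{1/2})$, which is at most $\varepsilon M/3$. Except with probability $N\delta_v\le0.01$, every pair $(u_i,v)$ lies in $\mathcal E$, so the average in (4) is an average of $(F-P)\mathbb 1_{\mathcal E}$. By Chebyshev's inequality, each of the first two terms is estimated to within $\varepsilon M/3$ with probability at least $0.99$. ■

We can now state our main general result.

**Theorem 5** *Fix $\lambda>1$ and $\eta\in(0,1)$, and put $B=\frac12\operatorname{arccosh}\lambda$. For every program $F$ of size $s$, the estimator (4) has error at most $\varepsilon\|F\|_{(\lambda)}$ with probability at least $9/10$, at cost (5). In particular:*

1. *for every $\lambda>1$, the cost is $\mathcal O(s^C\varepsilon^{-2+\delta})$ for an absolute constant $C$ and some $\delta=\delta(\lambda)>0$;*
2. *for every $\eta>0$ and all sufficiently large $\lambda$, the cost is $\mathcal O(s^{C_\eta}\varepsilon^{-1-\eta})$.*

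**Proof** We may assume $M=\|F\|_{(\lambda)}<\infty$. By (2) and Cauchy–Schwarz, $\sum_j\mathbb E|F_{[j]}(z(\theta))|$ is bounded on every closed substrip of $|\operatorname{Im}\theta|<B$. Thus, almost surely, $\sum_jF_{[j]}(z(\theta))$ converges locally in $L^1$. Its terms are holomorphic, so it converges locally uniformly to a holomorphic function $g$.

Almost surely, $g(\theta)=F(z(\theta))$ at every rational $\theta$, and hence at every real $\theta$ by continuity. Equation (2) gives $\mathbb E|g(\theta)|^2\le M^2$. Apply Theorem 4 with $F_0=F$. The first claim follows by taking $\eta=1/2$. The second follows because $\rho\to0$ as $\lambda\to\infty$. ■

This gain is compatible with that of a good proposal. Subtracting $F(u_0)$ for one independent draw $u_0$, and adding it back at the end, makes the error $\mathcal O(\varepsilon\|F-\mathbb EF\|_{(\lambda)})$ with probability at least $3/4$. The estimator is then exact for zero-variance proposals, as TABI is.

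Any fixed amount of Gaussian smoothing gives a finite norm. If $F(u)=\mathbb E_v\,G(au+\sqrt{1-a^2}\,v)$, then $F_{[j]}=a^jG_{[j]}$, so $\|F\|_{(a^{-2})}=\|G\|$. For example, a probit likelihood $F(u)=\prod_i\Phi(a_i\cdot u)$ with design matrix $A$ has this form with $0\le G\le1$ and $a^{-2}=1+\|A\|_{\rm op}^{-2}$. To see this, split its latent noise into $Av/\|A\|_{\rm op}$ and an independent Gaussian remainder.

### 3.4. Geometric Decay Is the Threshold

For general weights $w_j\ge1$, put $\|F\|_w^2=\sum_jw_j\|F_{[j]}\|^2$.

The randomized strong exponential time hypothesis (SETH; see Impagliazzo and Paturi, 2001) says that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $\mathcal O(2^{(1-\delta)\nu})$. We take it in the model of computation used by the estimator.

**Theorem 6** *Assume SETH, and suppose $w_j^{1/j}\to1$. There are no $C,\delta>0$ for which an algorithm of cost $\mathcal O(s^C\varepsilon^{-2+\delta})$ estimates $\mathbb EF$ to within $\varepsilon\|F\|_w$, with probability $3/4$, for all programs $F$. This holds even if $\Phi$ is the only unary primitive in $F$.*

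**Proof** See Appendix A.1. ■

Suppose then that $w_j^{1/j}$ has a limit in $[1,\infty]$. Under SETH, the Monte Carlo exponent can be lowered in polynomial time *if and only if* this limit exceeds one. If the limit is infinite, every exponent above one is attainable.

### 3.5. Related Work

Owen (2025) gives another route to zero variance and compares it with TABI. Like TABI, it needs proposals that approach the optimal ones. For general log-concave targets, Ge et al. (2020) estimate normalizing constants at cost $\mathrm{poly}(d)\,\varepsilon^{-2}$, up to logarithms. Quantum algorithms reach exponent one for general Monte Carlo problems (Montanaro, 2015). Faster classical rates are known under summability conditions on Fourier coefficients (Dick et al., 2024) and for certain sparse spin systems (Anand et al., 2023).

The closest results also use the description of the integrand. Wu et al. (2026) propagate cumulants through wide random neural networks. Their theorem saves a factor of the width over sampling, with cost still proportional to $\varepsilon^{-2}$. Barvinok (2026) computes Gaussian integrals with weak local interactions in quasi-polynomial time. Katsevich and Katsevich (2026) prove Laplace expansions of each fixed order $L$ with error $\mathcal O(d^{L+1}/n^L)$, using derivatives of order up to $2L$. When $n=d^{1+a}$, forming those derivative tensors directly costs about $\varepsilon^{-2/a}$, whereas the exponent in Theorem 7 does not depend on $a$. We know of no earlier improvement of the exponent that holds for arbitrary programs in an isotropic class.

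Several of our ingredients are borrowed.

- Summing over product grids of samples appears in Aitchison (2019) and Kuntz et al. (2022).
- The signed combination of grids is due to Smolyak (1963). Haji-Ali et al. (2016) and Gnewuch and Wnuk (2019) study randomized forms.
- Step 2 of Lemma 3 is a weighted form of circuit depth reduction (Valiant et al., 1983; Shpilka and Yehudayoff, 2010). Step 4 is standard tensor network contraction (Markov and Shi, 2008).
- Power series arithmetic is standard in automatic differentiation (Griewank and Walther, 2008). Composing it with a map from the disc follows Barvinok (2016).
- Splitting a formula into blocks, as in Appendix A.1, is common in fine-grained reductions (Lincoln et al., 2018).

What makes these fit together is that, after polarization, each random vector occupies only two slots. Every circuit then reduces to graphs whose cuts carry about half of their total edge weight.

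## 4. Program-Aware Annealed Importance Sampling

Theorem 5 does not yet give efficient posterior computation. Ordinary importance weights can have exponentially large variance, and the logistic likelihood has complex singularities. Annealing removes the first difficulty. We show that, with high probability, the annealed sampler also avoids the second.

### 4.1. Models and Guarantee

Let $\gamma=e^{-V}$, where
$$V(x)=\tfrac12x^\top\Sigma_0^{-1}x+\sum_{i=1}^n\varphi_i(a_i\cdot x)$$
and $\Sigma_0$ is positive definite. Adding zero terms if necessary, we take $n\ge\max(d,2)$.

We are given a pilot estimate $x_0$ of the posterior mean, with $|e\cdot(x_0-\mathbb E_px)|\le\operatorname{sd}_p(e\cdot x)$ for every vector $e$. Polynomial-time log-concave sampling supplies one at a cost independent of $\varepsilon$ (Lovász and Vempala, 2007). We make three assumptions.

**(A1)** Each $\varphi_i$ is real on $\mathbb R$ and holomorphic near $|\operatorname{Im}z|\le1$. Both $\varphi_i$ and $\varphi_i'$ have programs of bounded size. For some $K\ge1$,
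$$|\varphi_i''(t+z)|\le K\varphi_i''(t)\qquad(t\in\mathbb R,\ |z|\le1).$$

**(A2)** $\operatorname{sd}_p(a_i\cdot x)\le h$ for every $i$.

**(A3)** The target is $f(x)=g(a_1\cdot x,\dots,a_n\cdot x)$ for a program $g$ of size $s$. On the polydisc $\max_i|z_i-a_i\cdot x_0|<1$, the function $g$ has a holomorphic extension bounded by one. Also $\mathbb E_pf^2\le1$.

Assumption (A1) holds for logistic and Poisson regression with $K=4$. Further directions can be included by taking $\varphi_i=0$. After rescaling, (A3) then covers posterior means, second moments, and predictive probabilities at covariates satisfying (A2).

**Theorem 7** *For every $\eta\in(0,1)$ and $K\ge1$ there are $c,C>0$ with the following property. Assume (A1)–(A3), let $\varepsilon\in(0,1/2)$, and suppose $h\le c/\log(n/\varepsilon)$. Then at cost*
$$(n+s)^C\,\varepsilon^{-1-\eta}$$
*one can compute $\hat Z$ and $\hat\mu$ such that, with probability at least $3/4$,*
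$$|\hat Z/Z-1|\le\varepsilon\qquad\text{and}\qquad|\hat\mu-\mu|\le\varepsilon.$$

The design need not be random, and the model need not be well specified. If $|a_i|^2=\mathcal O(d)$ and the posterior covariance has operator norm $\mathcal O(1/n)$, the condition on $h$ holds once $n\gtrsim d\log^2(n/\varepsilon)$. This goes well beyond the range $n\gg d^2$ in which the Laplace approximation is guaranteed to be accurate in total variation.

The theorem also combines with the TABI ratio. Suppose $f$ is the joint likelihood of a test set, and both $\gamma$ and $f\gamma$ satisfy the assumptions on the model. The ratio of their two marginal likelihood estimates then has *relative* error $\mathcal O(\varepsilon)$, however small $\mu$ is.

In the rest of this section and in Appendices A.2–A.4, constants may depend on $K$ and $\eta$. We fix $\delta$ to be a small constant times $\varepsilon^4$, and choose $c$ last.

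### 4.2. The Sampler

Write $H=\nabla^2V(x_0)=JJ^\top$. Set $y=J^\top(x-x_0)$, $w_i=J^{-1}a_i$ and $\kappa_i=\varphi_i''(a_i\cdot x_0)$. Then $\sum_i\kappa_iw_iw_i^\top\preceq I$, and
$$V(x)=V(x_0)+\tfrac12|y|^2-b_*\cdot y+\sum_i\psi_i(w_i\cdot y).$$
Here $b_*=-J^{-1}\nabla V(x_0)$, and $\psi_i$ is the remainder after the second-order Taylor expansion of $\varphi_i$ at $a_i\cdot x_0$. Schwarz's lemma gives $|\psi_i''(z)|\le(K+1)\kappa_i|z|$ for $|z|\le1$.

We modify the potential where the $w_i\cdot y$ are large. Put $r_0=1/(12(K+1))$. Let $\chi_0$ be the odd function whose derivative is one on $[0,r_0]$, falls linearly to zero at $2r_0$, and stays zero afterwards. Let $\chi(z)=\chi_0(\operatorname{Re}z)+i\chi_0(\operatorname{Im}z)$. Define $\Psi$ on $\mathbb R^d$ by $\Psi(0)=0$ and
$$\nabla\Psi(y)=\sum_iw_i\,\psi_i'\big(\chi(w_i\cdot y)\big). \tag{6}$$

We also use (6) for complex $y$, with bilinear dot products. The map $\chi$ is 1-Lipschitz with $|\chi|\le3r_0$, so $\psi_i'\circ\chi$ is $\kappa_i/4$-Lipschitz. Hence $\nabla\Psi$ is $1/4$-Lipschitz on $\mathbb C^d$, and it vanishes at zero.

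Let $\tilde p(y)\propto\exp(-|y|^2/2-\Psi(y)+b_*\cdot y)$, and regard $p$ as a law for $y$. The two densities are proportional on
$$\mathcal P=\{y\in\mathbb R^d:\max_i|w_i\cdot y|\le r_0\}.$$

**Lemma 8** *We have $\max_i|w_i|\le Ch$. Both $p(\mathcal P)$ and $\tilde p(\mathcal P)$ are at least $1-\delta$, and the mean of $\tilde p$ has norm at most $26$.*

**Proof** See Appendix A.2. ■

We anneal from a Gaussian to $\tilde p$ along a path that keeps the mean in place.

**Lemma 9** *At cost $\mathrm{poly}(n)$, and with probability at least $0.99$, one can find a piecewise linear path $b:[0,1]\to\mathbb R^d$ with $b(1)=b_*$, $|b(t)|\le C\sqrt d$ and $|b'(t)|\le Cd$. Moreover, for every $t$, the density proportional to $\exp(-|y|^2/2-t\Psi(y)+b(t)\cdot y)$ has a mean of norm at most $42$.*

**Proof** See Appendix A.3. ■

Fix such a path. Take $T=\lceil(Cd\log(1/\delta))^{64}\rceil$ steps of size $\tau=T^{-3/4}$, and put
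$$U_j(y)=\tfrac12|y|^2+(j/T)\Psi(y)-b(j/T)\cdot y,\qquad Z_j=\int e^{-U_j}.$$
The Gaussian integral $Z_0$ is known. From noise $u=(u_0,\dots,u_T)$ of total dimension $D=d(T+1)$, generate
$$Y_0=b(0)+u_0,\qquad Y_j=Y_{j-1}-\tau\nabla U_j(Y_{j-1})+\sqrt{2\tau}\,u_j. \tag{7}$$
With $g_l=\nabla U_l(Y_{l-1})$ and $g_l'=\nabla U_l(Y_l)$, define the weights by
$$\log W_j=\log Z_0+\sum_{l=1}^j\big[(U_{l-1}-U_l)(Y_{l-1})+E_l\big], \tag{8}$$
$$E_l=U_l(Y_{l-1})-U_l(Y_l)+\tfrac12(Y_l-Y_{l-1})\cdot(g_l+g_l')+\tfrac\tau4(g_l\cdot g_l-g_l'\cdot g_l').$$

This is annealed importance sampling (Neal, 2001) with unadjusted Langevin moves, weighted as in Del Moral et al. (2006) and Thin et al. (2021). It has no discretization bias, and no acceptance step to destroy analyticity.

**Lemma 10** *Each $Y_j$ is 2-Lipschitz as a map from $\mathbb C^D$ to $\mathbb C^d$. For standard normal noise and every $\phi$ integrable against $e^{-U_j}$,*
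$$\mathbb E[W_j\phi(Y_j)]=\int\phi\,e^{-U_j},\qquad \mathbb E\exp\big(T^{1/16}|\log(W_j/Z_j)|\big)\le C,\qquad|\mathbb EY_j|\le C.$$

**Proof** See Appendix A.4. ■

### 4.3. The Sampler with Complex Noise

To apply Theorem 4, we must keep every $w_i\cdot Y_j$ small when the noise is the complex vector $z(\theta)$. Concentration controls the fluctuations, but not the means. The next lemma controls the means through the Cauchy–Riemann equations: a mean that is constant along real rotations is almost constant along imaginary ones.

**Lemma 11** *Let $\Lambda_1,\dots,\Lambda_m:\mathbb C^D\to\mathbb C$ be $\sigma$-Lipschitz, and holomorphic on $\Omega=\{z:\max_i|\Lambda_i(z)|<1\}$. Suppose $|\mathbb E\Lambda_i(u)|\le1/8$ for all $i$. For each $B>0$ there is $c'_B>0$, depending only on $B$, such that if $\delta\le1/2$ and $\sigma^2\le c_B'/\log(mD/\delta)$, then*
$$\mathbb P\big(z(\theta)\in\Omega\text{ whenever }|\operatorname{Im}\theta|\le B\big)\ge1-\delta.$$

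**Proof** By (1), $m_i(\beta)=\mathbb E\Lambda_i(z(\alpha+i\beta))$ does not depend on $\alpha$. For $|\beta|\le B$, the map $(u,v)\mapsto z(\theta)$ is $\cosh B$-Lipschitz. Suppose that $\max_i|m_i(\beta)|\le1/4$. Gaussian concentration for the real and imaginary parts then gives
$$\mathbb P\big(\max_i|\Lambda_i(z(\theta))|\ge1/2\big)\le q:=4m\exp\left(-\frac1{64\sigma^2\cosh^2B}\right). \tag{9}$$
By taking $c_B'$ small, we can make $\sigma\le1$ and make $q$ smaller than any fixed power of $\delta/(mD)$.

As a function of $\theta$ on the strip, $\Lambda_i(z(\theta))$ is $R$-Lipschitz, where $R=\cosh B\,(|u|^2+|v|^2)^{1/2}$. It is annihilated by $\partial_\beta-i\partial_\alpha$ wherever $z(\theta)\in\Omega$. By Rademacher's theorem, Fubini's theorem and dominated convergence, we may differentiate under the expectation at almost every $\theta$. Thus, for almost every $\beta$ at which (9) holds,
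$$|m_i'(\beta)|=\big|\mathbb E(\partial_\beta-i\partial_\alpha)\Lambda_i(z(\theta))\big|\le2\,\mathbb E[R\,\mathbb 1_{z(\theta)\notin\Omega}]\le2\cosh B\sqrt{2Dq}\le\frac1{16B}.$$

Consider the largest interval around zero in $[-B,B]$ on which $\max_i|m_i|\le1/4$. Integrating the last bound gives $\max_i|m_i|\le3/16$ there. By continuity, the interval is all of $[-B,B]$.

Finally, $R\le R_0=2\cosh B\sqrt{D/\delta}$ with probability at least $1-\delta/2$. Take a $1/(2R_0)$-net of $[0,2\pi]\times[-B,B]$ with $\mathcal O_B(D/\delta)$ points. By (9), with probability at least $1-\delta/2$ every $|\Lambda_i|$ is below $1/2$ on the net. The Lipschitz bound and periodicity complete the proof. ■

**Proof of Theorem 7** We will use Theorem 4 with $\eta/2$. Choose $B\ge1$ so large that $c_{\eta/2}\log(1/\rho)\ge1$.

Apply Lemma 11, with width $100B$, to the $n(T+1)$ functions $w_i\cdot Y_j/r_0$. On the corresponding open set $\Omega$, the map $\chi$ acts as the identity throughout (7), so these functions are holomorphic there. By Lemmas 8 and 10, their Lipschitz constants and means are $\mathcal O(h)$. Also $\log(n(T+1)D/\delta)=\mathcal O(\log(n/\varepsilon))$. For small $c$, therefore, with probability at least $1-\delta$ we have $z(\theta)\in\Omega$ on the whole strip $|\operatorname{Im}\theta|\le100B$.

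On this event, formula (8) with $\Psi(y)=\sum_i\psi_i(w_i\cdot y)$ extends $\log(W_T/Z_T)$ to a holomorphic function $\ell(\theta)$ on that strip. We bound $\ell$ in two ways.

First, we have $|Y_j(z)|\le2|z|+C\sqrt d$. Along the trajectory, $|U_j(y)|+|\nabla U_j(y)|^2\le C(|y|^2+d)$. Also $|\log(Z_T/Z_0)|\le Cd$, because $|\Psi(y)|\le|y|^2/8$. Except with probability $e^{-D}\le\delta$, we have $|u|^2+|v|^2\le8D$. Then
$$|\ell(\theta)|\le CdT^2\le T^3\qquad(|\operatorname{Im}\theta|\le100B).$$

Second, $z(\theta)$ is standard normal for real $\theta$. By Lemma 10, $|\ell|\le T^{-1/32}$ on a grid of spacing $T^{-4}$ in $[0,2\pi]$, except with probability $CT^4\exp(-T^{1/32})\le\delta$. Cauchy's estimate gives $|\ell'|\le T^3$ on the real line. Hence $|\ell|\le2T^{-1/32}$ on all of that line.

Hadamard's three-lines theorem combines the two bounds:
$$|\ell(\theta)|\le(2T^{-1/32})^{0.99}\,(T^3)^{0.01}\le2\qquad(|\operatorname{Im}\theta|\le B).$$
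Let $\mathcal E$ be the event on which all of the above holds, so that $\mathbb P(\mathcal E^c)\le3\delta$.

Let $F$ be the program that computes $W_Tf(Y_T)$ from (7) and (8) using the unmodified $\psi_i$, with $f$ written in the coordinates $y$. Its size is polynomial in $n$, $s$ and $\log(1/\varepsilon)$. Let $F_0=W_Tf(Y_T)\mathbb 1_{Y_T\in\mathcal P}$, computed with $\Psi$. On $\mathcal E$ we have $F(u)=F_0(u)$, and by (A3) the extension of $F(z(\theta))$ is bounded by $e^2Z_T$. Lemma 10 gives $\|F_0\|\le CZ_T$.

Theorem 4 now applies with $M=CZ_T$ and accuracy a small multiple of $\varepsilon$. Within the stated cost, it estimates
$$I_f=\mathbb EF_0=\int_{\mathcal P}f\,e^{-U_T}$$
to within $\varepsilon Z_T/10$. The same holds for $I_1$, and $I_1\ge(1-\delta)Z_T$ by Lemma 8. Finally,
$$Z\,p(\mathcal P)=\frac{e^{-V(x_0)}}{\sqrt{\det H}}\,I_1,\qquad\left|\frac{I_f}{I_1}-\mu\right|\le\sqrt\delta+\delta,$$
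where the second statement uses $I_f/I_1=\mathbb E_p[f\mid\mathcal P]$ and (A3). We return $\hat Z=e^{-V(x_0)}\hat I_1/\sqrt{\det H}$ and $\hat\mu=\hat I_f/\hat I_1$. The total failure probability is at most $0.01+0.2<1/4$. ■

## 5. Conclusions

The $1/N^2$ rate of target-aware inference can be approached without learning a perfect proposal. Access to a sufficiently analytic program is enough, at a cost polynomial in the dimension. Annealing makes this available for standard regression posteriors.

These are complexity results. The polynomial factors are large, and we have not studied rounding error or practical performance. Theorem 7 needs analytic targets and accuracy $\varepsilon\ge ne^{-c/h}$, so it does not reach the regime where $n$ is proportional to $d$. We also do not know whether an exponent below one is possible.

## Appendix A. Proofs

We use the following standard facts. General references are Bakry et al. (2014) for (F1) and (F2), Pisier (1986) for the last inequality of (F1), and Section 5 of Lovász and Vempala (2007) for (F3).

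**(F1)** A real $\sigma$-Lipschitz function $A$ of a standard normal vector has variance at most $\sigma^2$, and $\mathbb P(A-\mathbb EA\ge t)\le e^{-t^2/(2\sigma^2)}$. For integrable, locally Lipschitz $A$, we have $\mathbb Ee^{A-\mathbb EA}\le\mathbb Ee^{\pi^2|\nabla A|^2/8}$.

**(F2)** Suppose $\frac34I\preceq\nabla^2U\preceq\frac54I$. The law proportional to $e^{-U}$ has covariance between $\frac45I$ and $\frac43I$, and satisfies $\operatorname{Var}\phi\le\frac43\mathbb E|\nabla\phi|^2$. If a set has measure $\Phi(a)$, its $t$-neighborhood has measure at least $\Phi(a+\sqrt{3/4}\,t)$.

**(F3)** A real log-concave variable $X$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\mathbb P(|X-\mathbb EX|>t\sigma)\le e^{1-t}$.

### A.1. Proof of Theorem 6

Suppose such an algorithm exists, with $\delta<1$. By Calabro et al. (2008), SETH implies the same statement for formulas promised to have at most one satisfying assignment. Take such a formula of width $k\ge2$ on $\nu$ variables.

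*The program.* Split the variables into $m\ge k$ equal blocks, padding with forced variables if needed. Each block has $q=2^{\nu/m}$ assignments. For each set $e$ of $k$ blocks, let $T_e(j_e)\in\{0,1\}$ record whether their assignment $j_e$ satisfies all clauses contained in those blocks. Each block lies in $K=\binom{m-1}{k-1}$ such sets.

Fix small constants $\tau<1/4$ and $\sigma\le\sqrt\tau$. Put $L=\sqrt{2\log q}$ and
$$\Phi_a(t)=\Phi\big((t-(1+a\tau)L)/\sigma\big),\qquad a=1,2.$$
Use one normal input $u_{b,j}$ for each block $b$ and each of its assignments $j$. Define
$$\xi_{b,j}=\Phi_2(u_{b,j})\prod_{j'\ne j}\big(1-\Phi_1(u_{b,j'})\big),\qquad F=\prod_e\sum_{j_e}T_e(j_e)\prod_{b\in e}\xi_{b,j_b}.$$
This program has size $\mathcal O(q^k)$ and can be built in time $q^k\mathrm{poly}(\nu)$. Constants below may depend on anything except $\nu$ and the formula.

*Its mean.* Expand $F$ into at most $q^{mK}=2^{K\nu}$ monomials in the $\xi_{b,j}$, which lie in $[0,1]$. For $j\ne j'$,
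$$\xi_{b,j}\xi_{b,j'}\le\sup_t\Phi_2(t)(1-\Phi_1(t))\le\Phi\left(-\frac{\tau L}{2\sigma}\right)\le q^{-\tau^2/(4\sigma^2)}.$$
For small $\sigma$, the monomials that use two assignments of some block therefore total at most $2^{-3\nu}$. If the formula is unsatisfiable, there are no others. If $j$ is its satisfying assignment, there is exactly one other, namely $\prod_b\xi_{b,j_b}^K$.

We have $\Phi_2\le\Phi_1$ and $\mathbb E\Phi_1=\Phi(-(1+\tau)L/\sqrt{1+\sigma^2})\le q^{-1-\tau}$. Hence
$$\mathbb E\xi_{b,j}^{2K}\le1/q,\qquad\mathbb E\xi_{b,j}^K\ge2^{-K}\,\Phi(-(1+2\tau)L)\,(1-K/q)^q=q^{-(1+2\tau)^2-o(1)}.$$
For large $\nu$, it follows that $\mathbb EF\ge2^{-(1+5\tau)\nu}$ in the satisfiable case and $\mathbb EF\le2^{-3\nu}$ otherwise. In both cases $\|F\|\le2\cdot2^{-\nu/2}$.

*Its Hermite norm.* Each monomial is a product, over all inputs, of univariate factors $g=\Phi_2^a(1-\Phi_1)^{K-a}$. At most $mK$ of them have $a>0$.

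Since $|\Phi(x+iy)|\le e^{y^2/2}$, Cauchy's estimate with radius $\sqrt l$ gives $|g^{(l)}|\le C^l\sqrt{l!}$ on the real line. The identity
$$\|g\|_{(\lambda)}^2=\sum_l\frac{(\lambda-1)^l}{l!}\|g^{(l)}\|^2$$
then shows that $\|g\|_{(\lambda_0)}\le C$ for some constant $\lambda_0>1$. Hölder's inequality gives, for any function $\phi$,
$$\|\phi\|_{(\lambda^t)}\le\|\phi\|^{1-t}\|\phi\|_{(\lambda)}^t\qquad(0<t<1). \tag{10}$$

If $a=0$, then $\|1-g\|^2\le Kq^{-1-\tau}$. Put $\lambda_1=\lambda_0^{\tau/(1+\tau)}$. By (10),
$$\|g\|_{(\lambda_1)}^2\le1+\|1-g\|_{(\lambda_1)}^2\le1+C/q.$$
The norm is multiplicative over functions of distinct inputs, of which there are $mq$. Each monomial thus has bounded norm, and $\|F\|_{(\lambda_1)}\le C2^{K\nu}$.

For every $t>0$ we have $w_j=\mathcal O(\lambda_1^{tj})$. Applying (10) with small $t$ gives $\|F\|_w\le C2^{-(1/2-\tau)\nu}$.

*Conclusion.* Running the algorithm with $\varepsilon=2^{-(1/2+7\tau)\nu}$ distinguishes the two cases. Its cost is $\mathcal O(2^{(1-\delta/2+14\tau+Ck/m)\nu})$, where $C$ is now the exponent in the theorem. Choose $\tau$ small, then $m$ large, then $\sigma$ small. The total cost is $\mathcal O(2^{(1-\delta/4)\nu})$ for every $k$, contradicting SETH. ■

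### A.2. Proof of Lemma 8

By (A2), (F3) and the choice of $x_0$, we have $p(|w_i\cdot y|>t)\le e^{2-t/h}$. Thus $p(\mathcal P/2)\ge1-\delta$ for small $c$.

Iterating (A1) gives $\varphi_i''(a_i\cdot x)\le K^{1+|w_i\cdot y|}\kappa_i$. The tail bound then yields $\mathbb E_p\nabla^2V\preceq CH$. The Cramér–Rao inequality $\operatorname{Cov}_p(x)\succeq(\mathbb E_p\nabla^2V)^{-1}$ now gives
$$|w_i|^2=a_i^\top H^{-1}a_i\le C\operatorname{Var}_p(a_i\cdot x)\le Ch^2.$$

It follows that $\mathcal P$ contains a neighborhood of $\mathcal P/2$ with radius of order $1/h$. Write $\tilde p(\mathcal P/2)=\Phi(a)$. By (F2), $\tilde p(\mathcal P)\ge\Phi(a+t)$ with $t=1/(Ch)\ge1$.

If $a\le0$, log-concavity of $\Phi$ would give $\tilde p(\mathcal P)/\tilde p(\mathcal P/2)\ge\Phi(1)/\Phi(0)>3/2$. But this ratio equals $p(\mathcal P)/p(\mathcal P/2)\le1/(1-\delta)$. Hence $a>0$, and $\tilde p(\mathcal P)\ge\Phi(t)\ge1-\delta$. In particular, $p$ and $\tilde p$ are within $2\delta$ in total variation.

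Fix a unit vector $e$. Let $m$ and $\tilde m$ be the means of $e\cdot y$ under $p$ and $\tilde p$. By (F2) and Chebyshev's inequality, $[\tilde m-3,\tilde m+3]$ has $\tilde p$-probability at least $0.85$, and so $p$-probability at least $0.8$. By (F3), $\operatorname{sd}_p(e\cdot y)\le7.5$. Then $[m-15,m+15]$ has $p$-probability at least $3/4$, so the two intervals meet. Since $|m|\le7.5$ by the choice of $x_0$, we get $|\tilde m|\le26$. ■

### A.3. Proof of Lemma 9

Let $m(t,b)$ be the mean of the density with parameters $t$ and $b$. Its derivative in $b$ is the covariance matrix, which lies between $\frac45I$ and $\frac43I$. By (F2) and $|\nabla\Psi(y)|\le|y|/4$,
$$|\partial_tm|=|\operatorname{Cov}(y,\Psi)|\le(|m|+2\sqrt d)/3.$$

Construct the path backwards on the grid $t=l/d$, starting from $b(1)=b_*$. Suppose the mean $m_l$ at $l/d$ has norm at most $26$, as it does for $l=d$. Estimate it by $\hat m_l$ with error at most one, failing with probability at most $1/(100d)$. Averaging independent Langevin runs does this at polynomial cost, since the condition number is at most $5/3$ (Durmus and Moulines, 2019). Set $b((l-1)/d)=b(l/d)-\hat m_l$ and interpolate linearly.

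Let $S$ be the largest norm of the mean on this segment. At a fraction $\alpha$ of the way along it,
$$|m|\le\|I-\alpha\Gamma\|_{\rm op}\,|m_l|+\tfrac43+\tfrac{S+2}3,$$
where $\Gamma$ is an average of covariance matrices. The operator norm is at most one, so $S\le\frac32|m_l|+3\le42$. At $\alpha=1$ it is at most $1/3$, so $|m_{l-1}|\le\frac56|m_l|+3\le26$. This completes the induction.

The slope is $d|\hat m_l|\le27d$. Integration by parts gives $b=m+t\,\mathbb E\nabla\Psi$, whence $|b|\le C\sqrt d$. ■

### A.4. Proof of Lemma 10

*Lipschitz bounds.* The map $y\mapsto y-\tau\nabla U_j(y)$ is $\varrho$-Lipschitz on $\mathbb C^d$, with $\varrho=1-3\tau/4$. For two noise vectors $u,u'$,
$$|Y_j(u)-Y_j(u')|\le\varrho^j|u_0-u_0'|+\sqrt{2\tau}\sum_{l=1}^j\varrho^{j-l}|u_l-u_l'|.$$
Cauchy–Schwarz bounds the Lipschitz constant of $Y_j$ by $(1+8/3)^{1/2}<2$. Young's convolution inequality bounds that of the whole trajectory by $C\tau^{-1/2}$.

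From now on the noise is real. By (F1), $\mathbb E|Y_j-\mathbb EY_j|^2\le4d$. Taking means in (7) gives $|\mathbb EY_j|\le\varrho|\mathbb EY_{j-1}|+C\tau\sqrt d$, so $\mathbb E|Y_j|\le C\sqrt d$. Put $S=d^2+T^{-1}\sum_{j<T}|Y_j|^2$. Gaussian concentration and Jensen's inequality give
$$\mathbb E\exp\big(S/(Cd^2)\big)\le2. \tag{11}$$

*Unbiasedness.* Let $q_l(y,y')$ be the Gaussian transition density of step $l$. Expanding its exponent shows that (8) is the same as
$$W_j=Z_0\,\frac{e^{-U_j(Y_j)}}{e^{-U_0(Y_0)}}\prod_{l=1}^j\frac{q_l(Y_l,Y_{l-1})}{q_l(Y_{l-1},Y_l)}.$$
Multiply by the density of the trajectory and integrate out $Y_0,\dots,Y_{j-1}$ in that order. This gives the first identity.

*Exponential moments.* Let $A=\sum_{l\le j}(U_{l-1}-U_l)(Y_{l-1})$. The gradient of $U_{l-1}-U_l$ at $y$ has norm at most $(|y|+Cd)/T$. The trajectory bound therefore gives
$$|\nabla_uA|^2\le\frac{CS}{\tau T}=CT^{-1/4}S. \tag{12}$$

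Next we bound $E_l$. By Cauchy's estimate, the derivative of $\psi_i'\circ\chi_0$ is $C\kappa_i$-Lipschitz. Since $|w_i|\le1$, the Hessian of $U_l$ is $C$-Lipschitz as well as bounded. Put $\Delta=Y_l-Y_{l-1}$. The terms of $E_l$ other than the last form the error of the trapezoid rule, so
$$|E_l|\le C\min(|\Delta|^3,|\Delta|^2)+C\tau|\Delta|(|g_l|+|\Delta|).$$
Substituting $|\Delta|\le\tau|g_l|+\sqrt{2\tau}|u_l|$ gives $|E_l|\le C\tau^{3/2}|g_l|^2+C\omega(u_l)$, where
$$\omega(u)=\min(\tau^{3/2}|u|^3,\tau|u|^2)+\tau^{3/2}|u|^2.$$
Since $T\tau^{3/2}=T^{-1/8}$,
$$\sum_l|E_l|\le CT^{-1/8}S+C\sum_l\omega(u_l). \tag{13}$$

Let $\beta$ be any fixed positive multiple of $T^{1/16}$. By (F1), (11), (12) and the choice of $T$, both $\mathbb Ee^{\beta|A-\mathbb EA|}$ and $\mathbb E\exp(\beta T^{-1/8}S)$ are bounded. Also $\omega(u)\le2\tau|u|^2$, and $\beta\tau d$ is small, so
$$\mathbb Ee^{\beta\omega(u_l)}\le1+\beta\,\mathbb E\big[\omega(u_l)e^{\beta\omega(u_l)}\big]\le1+C\beta\tau^{3/2}d^{3/2}.$$
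By independence, $\mathbb E\exp(\beta\sum_l\omega(u_l))\le\exp(CT^{-1/16}d^{3/2})\le C$.

Hölder's inequality and (13) now give $\mathbb E\exp(T^{1/16}|\log W_j-a|)\le C$, where $a=\log Z_0+\mathbb EA$. Since $\mathbb EW_j=Z_j$, Jensen's inequality gives $|\log Z_j-a|\le CT^{-1/16}$. We may therefore replace $a$ by $\log Z_j$.

*Means.* Let $m_j$ be the mean of $e^{-U_j}/Z_j$. For a unit vector $e$, unbiasedness and the bounds above give
$$|e\cdot(m_j-\mathbb EY_j)|=|\operatorname{Cov}(W_j/Z_j,\,e\cdot Y_j)|\le2\|W_j/Z_j\|\le C.$$
Lemma 9 gives $|m_j|\le42$, which completes the proof. ■
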